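\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}

\def\ep{{\varepsilon}}
\def\x{{\text{\boldmath $x$}}}
\def\bbe{{\text{\boldmath $\beta$}}}
\def\one{{\mathbf 1}}
\def\Nc{{\cal N}}
\def\Cc{{\cal C}}
\def\Ac{{\cal A}}
\def\Ec{{\cal E}}
\def\Lc{{\cal L}}
\def\Rb{{\mathbb R}}
\def\sbar{{\overline\sigma}}
\def\ut{{\widetilde u}}
\def\Ah{{\widehat A}}

\title{Three Replicates per Area Suffice to Estimate an Unknown Transformation in the Fay-Herriot Model with Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Fay-Herriot model that holds after an arbitrary unknown increasing transformation. Each of $m$ areas has its own unknown mean and sampling variance and supplies a fixed number of replicates, which are normal and exchangeable on the transformed scale. The means are bounded, the sampling variances are bounded away from zero, and the total variances are at most $\sbar^2$. For three or more replicates, we give an iteration without smoothing parameters which, from any nonconstant monotone start, estimates the transformation up to an affine map at the rate $m^{-1/2}$ in $L^2$ on compact sets. Its squared error summed over all observations is at most $\{\sbar^2+o_p(1)\}\log\log m$. This is asymptotically minimax, including the constant, and would remain so if all means and variances were known. With two replicates and no linking model for the means, no polynomial rate is attainable uniformly. Finally, under the usual linking model, we bound the effect of estimating the transformation on the empirical best linear unbiased predictor.
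\end{abstract}

\section{Introduction}\label{sec:int}

Area-level mixed models are a basic tool of small area estimation (SAE). In the model of Fay and Herriot (1979), a direct survey estimate is the sum of a regression term, a normal random effect and a normal sampling error with known variance $D_i$. The empirical best linear unbiased predictor (EBLUP) shrinks the direct estimate toward the regression fit. See Rao and Molina (2015) and Rao and Rao (2026) for reviews.

Incomes and expenditures are seldom normal on the scale on which they are recorded. Slud and Maiti (2006) applied the model to logarithms. Sugasawa and Kubokawa (2015) asked which transformations can be estimated consistently, and how much their estimation adds to the prediction error. They treated smooth parametric families, for which the addition is of order $m^{-1}$ per area. For data-driven parametric transformations in unit-level models, see Rojas-Perilla {\it et al.} (2020).

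The data analysis of Sugasawa and Kubokawa (2015, Section 5.3) exposes a circularity. Since $D_i$ is a variance on the transformed scale, it cannot be known before the transformation is. They therefore alternate between computing sample variances from ten past values in each area and updating the transformation, and they point out that their theory is conditional on the $D_i$. Sugasawa and Kubokawa (2017) insert such sample variances into the likelihood in simulations, again with theory for known $D_i$. Without that assumption one faces a problem of the type of Neyman and Scott (1948). Every area brings a few observations, a new mean and a new variance.

The nonparametric theory of transformation models does not cover this situation. Horowitz (1996), Ye and Duan (1997) and Chiappori, Komunjer and Kristensen (2015) obtain parametric rates from a covariate that shifts a common error distribution. Fixed-effects methods such as that of Chen (2010) use covariates that vary within units. The heteroscedastic models of Neumeyer, Noh and Van Keilegom (2016) and Kloodt (2020) require the variance to be a smooth function of covariates.

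We show that three replicates per area remove the need for a parametric family, for known variances and for covariates. We assume that the replicates are normal and exchangeable on some scale, with bounded means and with variances bounded above and away from zero. The model is described in Section \ref{sec:model}. In Section \ref{sec:est}, we propose an iteration that alternates between area means and variances on one side and a completely unspecified transformation on the other. From any nonconstant monotone start, it reproduces the rank scores of an oracle who knows every mean and variance, with a squared error that is $O_p(1)$ {\it in total} over the sample. It follows that the estimator is $\sqrt m$-consistent in $L^2$ on compact sets. Its total squared error attains the exact minimax value $\sbar^2\log\log m$ in probability, where $\sbar^2$ is the bound on the variance of a transformed observation. We also show that with two replicates and no linking model, no polynomial rate is possible.

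In Section \ref{sec:eblup}, we evaluate the effect of the estimated transformation on the EBLUP. The proofs are collected in the Appendix.

\section{Nonparametric Transformed Fay-Herriot Models with Replicates}\label{sec:model}

For area $i=1,\ldots,m$, we observe positive values $y_{i1},\ldots,y_{iT}$, where $T$ is fixed. Suppose that
\begin{equation}\label{model}
h(y_{it})=\mu_i+v_i+\ep_{it},\qquad v_i\sim\Nc(0,A_i),\quad \ep_{it}\sim\Nc(0,D_i),
\end{equation}
with all $v_i$ and $\ep_{it}$ independent. The function $h$ and all $\mu_i$, $A_i$, $D_i$ are unknown. When $A_i=0$, the replicates vary around a fixed area level. This is the model implicit in estimating $D_i$ by the sample variance of past data. When $\mu_i=\x_i'\bbe$ and $A_i=A$, the area averages of the transformed values follow the Fay-Herriot model with sampling variances $D_i/T$.

\begin{as}\label{as:1}{\rm
The parameters of (\ref{model}) satisfy the following.
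\begin{itemize}
\item[(A.1)] $h$ is an increasing bijection from $(0,\infty)$ to $\Rb$.
\item[(A.2)] For fixed constants $M>0$ and $0<\underline D<\sbar^2$, we have $|\mu_i|\le M$, $A_i\ge0$, $D_i\ge\underline D$ and $\sigma_i^2:=A_i+D_i\le\sbar^2$ for all $i$.
\end{itemize}}
\end{as}

No differentiability of $h$ is required, and the $D_i$ may be equal or unequal. The estimator does not use the constants in (A.2). Let $\Theta_m$ be the set of parameters satisfying Assumption \ref{as:1}. All orders, including $O_p$ and $o_p$, are uniform over $\Theta_m$ as $m\to\infty$. Positive constants $c,C$ depend only on $T,M,\underline D,\sbar$, and $c_L,C_L$ may also depend on $L$.

Put $N=mT$ and $z_{it}=h(y_{it})$. For an array $u=(u_{it})\in\Rb^N$, write $u_i=(u_{i1},\ldots,u_{iT})'$, and let $\|\cdot\|$ be the Euclidean norm. The form of (\ref{model}) is unchanged by an increasing affine map of $h$. We therefore measure an estimate $u$ of $z$ by the total squared error
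$$
\Lc(u)=\min_{a,b\in\Rb}\sum_{i=1}^m\sum_{t=1}^T\{a+bu_{it}-h(y_{it})\}^2 .
$$

\section{Consistent Estimator of the Transformation}\label{sec:est}

We first estimate $h$ when the means and variances are given. We then construct an estimator that does not use them, and finally prove lower bounds.

\subsection{Estimation of $h$ given the means and variances}

Let $f_i$ be the density of $\Nc(\mu_i,\sigma_i^2)$, let $f=m^{-1}\sum_if_i$, and let $F$ be the distribution function of $f$. Let $R_{it}$ be the rank of $y_{it}$ among all $N$ observations. If $F$ is known, $z_{it}$ can be estimated by the oracle score
$$
q_{it}=F^{-1}\{(R_{it}-1/2)/N\}.
$$
Write $\xi=q-z$, and let $H_u$ denote the empirical distribution of an array $u$. We use a weighted norm and a rescaled quadratic Wasserstein distance,
$$
\|u\|_*^2=\sum_{i,t}\frac{u_{it}^2}{(1+|z_{it}|)^{1/4}},\qquad
d^2(G,G')=N\int_0^1\{G^{-1}(p)-G'^{-1}(p)\}^2dp .
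$$
Recall that $d^2(G,G')/N$ is the minimum of $E(X-X')^2$ over all couplings of $G$ and $G'$.

\begin{lem}\label{lem:1}
Under Assumption \ref{as:1}, we have $\max_{i,t}|\xi_{it}|=o_p(1)$, $\|\xi\|_*=O_p(1)$, $d(H_q,F)=O(1)$ and
$$
\|\xi\|^2\le\{\sbar^2+o_p(1)\}\log\log m .
$$
\end{lem}

For independent and identically distributed normal data, this iterated logarithm is classical; see de Wet and Venter (1972), Bobkov and Ledoux (2019) and Berthet and Fort (2020). The difficulty here is that $F$ is unknown.

\subsection{Iterative estimation of $h$}

Let $T\ge3$. For an array $u$, put
$$
\bar u_i=\frac1T\sum_tu_{it},\qquad s_i^2(u)=\frac1T\sum_t(u_{it}-\bar u_i)^2 .
$$
Let $\omega$ have density proportional to $(1-\omega^2)^{(T-4)/2}$ on $(-1,1)$. This is the law of one coordinate of a uniform point on the unit sphere of $\Rb^{T-1}$, so $\sqrt{T-1}\,\omega$ has mean $0$ and variance $1$. Define
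\begin{equation}\label{G}
G_u(x)=\frac1m\sum_{i=1}^mP_\omega\bigl\{\bar u_i+\sqrt{T-1}\,s_i(u)\,\omega\le x\bigr\}.
\end{equation}
For $u=z$, the $i$-th summand equals $P\{z_{i1}\le x\mid\bar z_i,s_i(z)\}$. It is the unbiased estimator of a normal distribution function due to Kolmogorov (1950) and Lieberman and Resnikoff (1955). Thus $E[G_z]=F$, whatever the means and variances are. This suggests looking for a scale on which $G_u$ agrees with the pooled empirical distribution.

Let $\Cc$ be the convex cone of arrays that are nondecreasing functions of $R_{it}$. Start from any nonconstant $u^{(0)}\in\Cc$, for example $u^{(0)}_{it}=\log y_{it}$, and repeat the following steps.
\begin{itemize}
\item[1.] Compute the area means and variances of $u^{(k)}$, and form $G_{u^{(k)}}$.
\item[2.] Give the observation of rank $j$ the score $N\int_{(j-1)/N}^{j/N}G_{u^{(k)}}^{-1}(p)\,dp$.
\item[3.] Standardize the $N$ scores to mean $0$ and variance $1$, and call the result $u^{(k+1)}$.
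\end{itemize}
Since $G_u$ has the mean and variance of $H_u$, every iterate is a nonconstant member of $\Cc$.

To compare a nonconstant $u$ with $q$, let $\ut$ be its increasing affine image having the same mean and variance as $q$. This is only a choice of units. Let $P$ be the centering matrix of order $T$, and put
$$
\Gamma(u,w)=\sum_{i=1}^m\bigl(\|Pu_i\|\,\|Pw_i\|-\langle Pu_i,Pw_i\rangle\bigr)\ge0 .
$$

\begin{lem}\label{lem:2}
For all arrays $u$ and $w$,
\begin{equation}\label{nonexp}
d^2(G_u,G_w)\le\|u-w\|^2-2\Gamma(u,w).
\end{equation}
Moreover, the iterates satisfy $\|\ut^{(k+1)}-q\|\le d(G_{\ut^{(k)}},H_q)$.
\end{lem}

Inequality (\ref{nonexp}) is in the spirit of the Wasserstein contraction found by Tanaka (1973) for Kac's model. Each area contributes a nonnegative term to $\Gamma$, so different areas cannot cancel. With two replicates, $\Gamma$ would vanish on $\Cc\times\Cc$. With three, it detects curvature of $u$ as a function of $w$.

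Two further lemmas make the contraction strict. The first shows that $G_u$ is insensitive to errors in the tails. The second shows that $\Gamma$ controls the non-affine part of the error elsewhere.

\begin{lem}\label{lem:3}
Let $T\ge3$ and let Assumption \ref{as:1} hold. There is a random variable $K_m=O_p(1)$ such that
$$
d(G_{z+\delta},F)\le K_m(1+\|\delta\|_*)
$$
simultaneously for all arrays $\delta$ with $|\delta_{it}|\le(1+|z_{it}|)^{1/4}$ for every $i,t$.
\end{lem}

For $r>0$ and $L\ge1$, define
$$
\Ec_r=\{e:\|e\|\le r,\ q+e\in\Cc\},\qquad I_L=\{(i,t):|z_{it}|\le L\},\qquad \Ac={\rm span}(\one,q).
$$

\begin{lem}\label{lem:4}
Let $T\ge3$ and let Assumption \ref{as:1} hold. For fixed $r$ and $L$, uniformly in $e\in\Ec_r$,
\begin{itemize}
\item[{\rm (i)}] $\max_{I_L}|e_{it}|=O_p(m^{-1/3})$;
\item[{\rm (ii)}] $\min_{\ell\in\Ac}\sum_{I_L}(e_{it}-\ell_{it})^2\le C_L\Gamma(q+e,q)+o_p(1)$, where $C_L$ does not depend on $r$.
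\end{itemize}
\end{lem}

These lemmas give a strict decrease of the error on a sphere of bounded radius around $q$. Inequality (\ref{nonexp}) carries this decrease to every iterate outside the sphere. This yields the main result.

\begin{thm}\label{thm:1}
Let $T\ge3$ and let Assumption \ref{as:1} hold. Then
$$
\sup_{u^{(0)}}\ \sup_{k\ge\sqrt m}\ \sum_{i=1}^m\sum_{t=1}^T\bigl(\ut^{(k)}_{it}-q_{it}\bigr)^2=O_p(1),
$$
where the first supremum is over all nonconstant $u^{(0)}\in\Cc$.
\end{thm}

Thus not knowing any of the area means and variances has a cost of the same order as not knowing one scalar parameter. In particular, every fixed point of the iteration is within $O_p(1)$ of $q$ after the change of units.

Take any start and any $k\ge\sqrt m$, and write $u=u^{(k)}$. Let $\widehat h$ be any nondecreasing function with $\widehat h(y_{it})=u_{it}$, and let $\widetilde h$ be its affine image with $\widetilde h(y_{it})=\ut_{it}$.

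\begin{thm}\label{thm:2}
Let $T\ge3$ and let Assumption \ref{as:1} hold. Then
\begin{itemize}
\item[{\rm (i)}] $\int_{-L}^L\{\widetilde h(h^{-1}(x))-x\}^2dx=O_p(m^{-1})$ for every fixed $L$;
\item[{\rm (ii)}] $\Lc(u)\le\|\ut-z\|^2\le\{\sbar^2+o_p(1)\}\log\log m$.
\end{itemize}
\end{thm}

If $y_0$ is independent of the data and $h(y_0)$ has a fixed nondegenerate normal law, then (i) gives $\widetilde h(y_0)-h(y_0)=O_p(m^{-1/2})$. This applies to a current observation when the replicates are independent past data.

\subsection{Optimality and the number of replicates}

The constant in Theorem \ref{thm:2}(ii) cannot be improved, even if all parameters other than $h$ are revealed. The infima below are over all estimators $\widehat u$ of $z$, whether or not they are based on ranks.

\begin{thm}\label{thm:3}
Suppose it is known that $\mu_i=0$, $A_i=0$ and $D_i=\sbar^2$ for all $i$. For every $\ep>0$,
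$$
\lim_{m\to\infty}\ \inf_{\widehat u}\ \sup_{h}\ P\bigl\{\Lc(\widehat u)\ge(\sbar^2-\ep)\log\log m\bigr\}=1,
$$
where $h$ ranges over the functions satisfying {\rm (A.1)}.
\end{thm}

The number of replicates cannot be reduced either. With two, the minimax total error is nearly of the trivial order $m$.

\begin{thm}\label{thm:4}
Let $T=2$. For every $\ep>0$,
$$
\liminf_{m\to\infty}\ \inf_{\widehat u}\ \sup_{\Theta_m}\ P\bigl\{\Lc(\widehat u)\ge m^{1-\ep}\bigr\}\ge\frac12 .
$$
\end{thm}

Theorem \ref{thm:4} uses the freedom of the $\mu_i$. It makes no claim about submodels with a linking equation.

\section{EBLUP and the Cost of Estimating the Transformation}\label{sec:eblup}

We now add the linking model and predict $\eta_i=\x_i'\bbe+v_i$.

\begin{as}\label{as:2}{\rm
The means and random effects satisfy the following.
\begin{itemize}
\item[(A.3)] $\mu_i=\x_i'\bbe$, where the known matrix $(\x_1,\ldots,\x_m)'$ has a fixed number of columns, has full column rank and contains an intercept.
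\item[(A.4)] $A_i=A\ge\underline A$ for a fixed $\underline A>0$.
\end{itemize}}
\end{as}

For an array $w$, let $\zeta_i(w)$ be the ordinary least squares residuals of $\bar w_i$ on $\x_i$. Let $\varsigma_i(w)=s_i(w)/\sqrt{T-1}$ be the estimated standard error of $\bar w_i$. Following the moment method of Prasad and Rao (1990), put $\Ah(w)=\max\{0,m^{-1}\sum_i(\zeta_i^2-\varsigma_i^2)\}$. The EBLUP based on these estimates is
$$
\widehat\eta_i^{EB}(w)=\bar w_i-\frac{\varsigma_i^2}{\Ah+\varsigma_i^2}\,\zeta_i ,
$$
with $0/0=0$. Fay and Herriot (1979) restricted their predictor to lie within one standard error of the direct estimate. Let $\widehat\eta_i^{LT}(w)$ be this limited translation version, namely the point of $[\bar w_i-\varsigma_i,\bar w_i+\varsigma_i]$ nearest to $\widehat\eta_i^{EB}(w)$.

Both rules are equivariant under increasing affine maps. Their values at $\ut$ are therefore the feasible predictors expressed in the units of $h$. Their values at $z$ are the predictors for known $h$.

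\begin{thm}\label{thm:5}
Let $T\ge3$ and let Assumptions \ref{as:1} and \ref{as:2} hold. Then
\begin{align*}
\frac1m\sum_{i=1}^m\{\widehat\eta_i^{LT}(\ut)-\widehat\eta_i^{LT}(z)\}^2&=O_p\Bigl(\frac{\log\log m}m\Bigr),\\
\frac1m\sum_{i=1}^m\{\widehat\eta_i^{EB}(\ut)-\widehat\eta_i^{EB}(z)\}^2&=O_p\Bigl(\frac{\log m\,\log\log m}m\Bigr).
\end{align*}
\end{thm}

These averages correspond to the term $g_{4i}$ of Sugasawa and Kubokawa (2015), which has order $m^{-1}$ for a parametric transformation with known variances. Our bounds hold in probability. We do not derive an expansion of the mean squared error or an estimator of it.

\bigskip
\centerline{\bf\large Appendix}

\medskip\noindent
{\bf A.1 \ Proof of Lemma \ref{lem:1}}\ \ \
By symmetry it suffices to treat the upper half of the sample. For $j\le(N+1)/2$, let $z_{[j]}$ and $q_{[j]}$ be the $j$-th largest entries, and put $\xi_{[j]}=q_{[j]}-z_{[j]}$. Then $1-F(q_{[j]})=(j-1/2)/N$ and $q_{[j]}\ge-M$. Normal tail bounds give
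\begin{equation}\label{qsize}
c\{\log(2N/j)\}^{1/2}\le1+|q_{[j]}|\le C\{\log(2N/j)\}^{1/2}.
\end{equation}
The hazard $\lambda=f/(1-F)$ is a weighted average of normal hazards, and $(\log\lambda)'=f'/f+\lambda$. Hence, for $x\ge-M-1$,
\begin{equation}\label{haz}
c(1+|x|)\le\lambda(x)\le C(1+|x|),\quad \lambda(x)\ge\frac{x-M}{\sbar^2},\quad |(\log\lambda)'(x)|\le C(1+|x|).
\end{equation}
If $j-1<N(1-p)<j$, this gives $|F^{-1}(p)-q_{[j]}|\le C|\log\{N(1-p)/(j-1/2)\}|$. These $p$ contribute at most $C/j^2$ to $d^2(H_q,F)$, so $d(H_q,F)=O(1)$.

Define
$$
\Lambda_j=\int_{z_{[j]}}^{q_{[j]}}\lambda(x)dx=\log\frac{N\{1-F(z_{[j]})\}}{j-1/2}.
$$
For $0<x<N$, let $n(x)$ count the pairs $(i,t)$ with $N\{1-F(z_{it})\}\le x$. It is a sum of $m$ independent variables in $[0,T]$ and has mean $x$. Also, $N\{1-F(z_{[j]})\}\le x$ if and only if $n(x)\ge j$. Chernoff's bounds give
$$
P(|\Lambda_j|>a+1/j)\le2\exp\{-cj\min(a,a^2)\}\quad(a>0),\qquad\text{so that}\quad E[\Lambda_j^4]\le C/j^2 .
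$$
Correlations within an area are at most $1-\underline D/\sbar^2$, so $P(z_{i2}>a\mid z_{i1}>a)\to0$ uniformly as $a\to\infty$. Thus ${\rm Var}\{n(x)\}/x\to1$ when $x/N\to0$. Let $J=[\log N,N/\log N]$. The central limit theorem for $n(x)$ shows that $\sqrt j\Lambda_j\to\Nc(0,1)$ along every sequence of parameters and of indices $j\in J$. By the fourth moment bound, $jE[\Lambda_j^2]\to1$ uniformly on $J$.

Since $F(-M-1)\le1/2-c$, with probability tending to one all $z_{[j]}$ under consideration exceed $-M-1$. Then (\ref{qsize}) and (\ref{haz}) give
\begin{equation}\label{xib}
|\xi_{[j]}|\le C|\Lambda_j|/(1+|q_{[j]}|)\le C|\Lambda_j|\{\log(2N/j)\}^{-1/2}.
\end{equation}
As $\sum_jj^{-2}\{\log(2N/j)\}^{-2}\to0$, we obtain $\sum_j\xi_{[j]}^4=o_p(1)$, and hence $\max|\xi_{it}|=o_p(1)$. We may then replace $z$ by $q$ in the weights of $\|\cdot\|_*$. As $\sum_jj^{-1}\{\log(2N/j)\}^{-9/8}\le C$, we obtain $\|\xi\|_*=O_p(1)$.

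Because $\sum_{j\in J}E[\Lambda_j^4]\to0$, there are events $\Omega_m$ with $P(\Omega_m)\to1$ on which (\ref{xib}) holds and $\max_J|\Lambda_j|$ is bounded by a deterministic sequence tending to zero. On $\Omega_m$, the last bound in (\ref{haz}) gives, uniformly on $J$,
\begin{equation}\label{lin}
\xi_{[j]}=\{1+o(1)\}\frac{\Lambda_j}{\lambda(q_{[j]})},\qquad
q_{[j]}-q_{[j+1]}=\frac{1+o(1)}{j\lambda(q_{[j]})}.
\end{equation}
Therefore
$$
E\Bigl[\sum_{j\in J}\xi_{[j]}^2;\Omega_m\Bigr]\le\{\sbar^2+o(1)\}\sum_{j\in J}\frac{q_{[j]}-q_{[j+1]}}{q_{[j]}-M}
\le\{\sbar^2+o(1)\}\log q_{[1]},
$$
and $\log q_{[1]}=\frac12\log\log N+O(1)$. By (\ref{xib}), the indices outside $J$ contribute $O(\log\log\log N)$. Include the corresponding event for the lower half in $\Omega_m$. Then $E[\|\xi\|^2;\Omega_m]\le\{\sbar^2+o(1)\}\log\log m$.

Sorting is a $1$-Lipschitz map, and the sorted entries of $q$ are nonrandom. So $\|\xi\|$ is a $1$-Lipschitz function of $z$, and the Gaussian Poincar\'e inequality gives ${\rm Var}\|\xi\|\le T\sbar^2$. Hence $P(\Omega_m)E\|\xi\|\le E[\|\xi\|;\Omega_m]+C$ and $\|\xi\|=E\|\xi\|+O_p(1)$. The last assertion follows.
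\hfill$\Box$

\medskip\noindent
{\bf A.2 \ Proof of Lemma \ref{lem:2}}\ \ \
Couple $G_u$ and $G_w$ by using the same area and the same $\omega$. This gives
$$
d^2(G_u,G_w)\le\sum_i\bigl\{T(\bar u_i-\bar w_i)^2+(\|Pu_i\|-\|Pw_i\|)^2\bigr\}=\|u-w\|^2-2\Gamma(u,w).
$$
Steps 1 and 2 commute with increasing affine maps. For the second claim we may thus shift $q$ to mean zero and apply these steps to $\ut^{(k)}$. Let $w$ be the resulting scores. Since $G_{\ut^{(k)}}$ and $H_q$ have equal second moments, $d^2(G_{\ut^{(k)}},H_q)=2\|q\|^2-2\langle w,q\rangle$. Jensen's inequality gives $\|w\|\le\|q\|$. The arrays $w$ and $q$ are centered and similarly ordered, so $\langle w,q\rangle\ge0$. As $\ut^{(k+1)}=w\|q\|/\|w\|$, we conclude that $\|\ut^{(k+1)}-q\|^2\le2\|q\|^2-2\langle w,q\rangle$.
\hfill$\Box$

\medskip\noindent
{\bf A.3 \ Proof of Lemma \ref{lem:3}}\ \ \
We use the one-dimensional case of an inequality of Peyre (2018): for every distribution function $G$,
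\begin{equation}\label{peyre}
d^2(G,F)\le4N\int\{G(x)-F(x)\}^2/f(x)\,dx .
\end{equation}
Write $s_i=s_i(z)$, $U_i=\bar z_i+\sqrt{T-1}\,s_i\omega$, $\tau=\tau_i(x)=|x-\mu_i|/\sigma_i$ and
$$
\rho_i^2=\frac{(\bar z_i-\mu_i)^2}{A_i+D_i/T}+\frac{Ts_i^2}{D_i}.
$$
Here $\rho_i$ is the Mahalanobis norm of $z_i-\mu_i\one$. Thus $\rho_i^2\sim\chi_T^2$, the density of $z_i$ is at most $Ce^{-\rho_i^2/2}$, and $1+|z_{it}|\le C(1+\rho_i)$. The Cauchy-Schwarz inequality gives $(U_i-\mu_i)^2\le\rho_i^2\{\sigma_i^2-(1-\omega^2)D_i(T-1)/T\}$. With $c_0=\underline D/(3\sbar^2)$, it follows that
\begin{equation}\label{edge}
|U_i-\mu_i|/\sigma_i\le\rho_i\{1-c_0(1-|\omega|)\}.
\end{equation}
Since $T\ge3$, the density of $\omega$ is at most $C(1-|\omega|)^{-1/2}$.

{\it The unperturbed array.} Suppose that $x>\mu_i$ and $\tau\ge1$, and put $B_i=P_\omega(U_i>x)$. By (\ref{edge}), $B_i\le C(\rho_i^2-\tau^2)_+^{1/2}/\tau$. Let $X=(z_{i1}-\mu_i)/\sigma_i$. Then $B_i=P(X>\tau\mid\bar z_i,s_i)$. Moreover, $\rho_i^2-X^2\sim\chi^2_{T-1}$ is independent of $X$, and $E[X^2-\tau^2\mid X>\tau]\le2$. Hence
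$$
E[B_i^2]=E[B_i;X>\tau]\le C\tau^{-1}P(X>\tau)\le Cf_i(x)/(1+x^2).
$$
The case $x<\mu_i$ is symmetric, and for $\tau<1$ the last expression is bounded below. Independence of the areas now gives $N\,{\rm Var}\{G_z(x)\}\le Cf(x)/(1+x^2)$. Since $E[G_z]=F$,
\begin{equation}\label{unpert}
N\int(G_z-F)^2/f=O_p(1).
\end{equation}

{\it The perturbation.} Put $a_i=\|\delta_i\|$. Then $a_i\le C(1+\rho_i)^{1/4}$ and $\sum_ia_i^2(1+\rho_i)^{-1/4}\le C\|\delta\|_*^2$. Replacing $z$ by $z+\delta$ moves $U_i$ by
$$
V_i=\bar\delta_i+\sqrt{T-1}\{s_i(z+\delta)-s_i\}\omega,\qquad |V_i|\le a_i .
$$
Call $\omega$ inner for area $i$ if $1-|\omega|\ge(1+\rho_i)^{-1/2}$. The other values have probability at most $C(1+\rho_i)^{-1/4}$. Let $G'$ be the average of the laws of $U_i+V_i1\{\omega\text{ inner}\}$, given the data. Coupling through the same $i$ and $\omega$ gives
\begin{equation}\label{outer}
d(G_{z+\delta},G')\le C\|\delta\|_* .
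\end{equation}

Next, $|G'(x)-G_z(x)|\le m^{-1}\sum_i\pi_i(x)$, where $\pi_i(x)=P_\omega(\omega\text{ inner},\,|U_i-x|\le a_i)$. The density bound for $\omega$ gives $\pi_i(x)\le C(1+\rho_i)^{1/4}a_i/s_i$. If $|x-\bar z_i|>2\sqrt Ts_i$, then $\pi_i(x)=0$ unless $a_i\ge|x-\bar z_i|/2$. Since $\|z_i-x\one\|^2=T\{s_i^2+(x-\bar z_i)^2\}$, in all cases
$$
\pi_i(x)\le C(1+\rho_i)^{1/4}a_i/\|z_i-x\one\| .
$$
By (\ref{edge}), $\pi_i(x)>0$ also requires $\tau\le\rho_i-c_0\rho_i(1+\rho_i)^{-1/2}+C(1+\rho_i)^{1/4}$. For $\tau$ above a constant $\tau_0$, this forces $\rho_i\ge\tau+c_0\tau^{1/2}/2$. Thus $\pi_i(x)\le Ca_i(1+\rho_i)^{-1/8}k_i(x)$, where
$$
k_i(x)=\frac{(1+\rho_i)^{1/2}}{\|z_i-x\one\|}\,1\{\tau\le\tau_0\ \text{or}\ \rho_i\ge\tau+c_0\tau^{1/2}/2\}
$$
does not depend on $\delta$.

To bound $E[k_i^2(x)]$, split according to whether $\|z_i-x\one\|\le1$. On that ball use the density bound for $z_i$ and the local integrability of $\|\cdot\|^{-2}$ in dimension $T\ge3$. Outside it use the $\chi_T^2$ tail. We obtain
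$$
E[k_i^2(x)]\le C(1+\tau)^T\exp(-\tau^2/2-c\tau^{3/2})\le Cf_i(x)/(1+x^2).
$$
By the Cauchy-Schwarz inequality,
$$
N\int\frac{(G'-G_z)^2}f\le C\|\delta\|_*^2\int\frac{m^{-1}\sum_ik_i^2}f ,
$$
and the last integral has bounded expectation. Apply (\ref{peyre}) to $G'$, and combine this bound with (\ref{unpert}) and (\ref{outer}).
\hfill$\Box$

\medskip\noindent
{\bf A.4 \ Proof of Lemma \ref{lem:4}}\ \ \
We work on events whose probabilities tend to one and which do not depend on $e$. By Lemma \ref{lem:1}, we may assume $|q_{it}|\le L+1$ on $I_L$.

Suppose that $e_{it}=a>0$ for some $(i,t)\in I_L$. Since $q+e\in\Cc$, every entry whose $q$-value lies in $[q_{it},q_{it}+\min(a,1)/2]$ has $e$-value at least $a/2$. There are at least $c_LN\min(a,1)$ such entries. Hence $Na^2\min(a,1)\le C_Lr^2$. Negative values are treated in the same way, and (i) follows.

For (ii), divide $[-L,L]$ into $n=\lceil m^{3/4}\rceil$ equal cells. By Chernoff's bounds, we may assume that
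\begin{equation}\label{cells}
\text{each cell contains between $c_Lm^{1/4}$ and $C_Lm^{1/4}$ of the $z_{it}$.}
\end{equation}
Let $g$ be the step function whose value on each cell is the average of the corresponding $e_{it}$. Its vector of values $\gamma\in\Rb^n$ satisfies $\|\gamma\|^2\le C_Lr^2m^{-1/4}$. In rank order, $e$ is the difference of the monotone sequences $q+e$ and $q$. By (i), its total variation on $I_L$ is therefore at most $C_L$ for large $m$. Summing the squared oscillations over the cells gives
\begin{equation}\label{step}
\sum_{I_L}\{e_{it}-g(z_{it})\}^2\le C_Lm^{1/4}\max_{I_L}|e_{it}|=o_p(1).
\end{equation}

Call area $i$ central if $z_i\in[-L,L]^T$ and $|z_{i2}-z_{i3}|\ge1$. For $w\in\Rb^T$ with $w_2\ne w_3$, let $\nu(w)$ be the unit vector in the direction
$$
(w_2-w_3,\ w_3-w_1,\ w_1-w_2,\ 0,\ldots,0)' .
$$
It is orthogonal to $\one$ and $w$. By Lemma \ref{lem:1} and (i), we may assume that all central areas have $\|Pq_i\|\ge1/2$ and $\|P(q_i+e_i)\|\le2\|Pq_i\|$. Since $1-\cos\theta\ge\frac12\sin^2\theta$, such an area contributes at least $\frac14\langle\nu(q_i),e_i\rangle^2$ to $\Gamma(q+e,q)$. Also, $\nu(q_i)-\nu(z_i)=o_p(1)$ uniformly over central areas. With (\ref{step}), and with $g$ applied coordinatewise, this gives
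\begin{equation}\label{quad}
\sum_{i\ \rm central}\langle\nu(z_i),g(z_i)\rangle^2\le8\Gamma(q+e,q)+o_p(1).
\end{equation}

The left side equals $\gamma'S\gamma$, where $S=\sum_ib_ib_i'$ and $b_i\in\Rb^n$ is a function of $z_i$ alone. We have $\|b_i\|^2\le3$ and $\|E[S]\|\le C_Lm^{1/4}$ in operator norm. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_iE[X_i^2]\|\le v$ satisfy
$$
P\Bigl(\Bigl\|\sum_iX_i\Bigr\|\ge a\Bigr)\le2n\exp\{-a^2/(2v+2Ra/3)\}.
$$
Taking $X_i=b_ib_i'-E[b_ib_i']$ gives $\|S-E[S]\|=O_p(m^{1/8}\sqrt{\log m})$. Hence $\gamma'S\gamma=\gamma'E[S]\gamma+o_p(1)$, uniformly in $e$.

For a central $z_i$, the quantity $|\langle\nu(z_i),g(z_i)\rangle|$ is at least $c_L$ times the absolute difference, at $z_{i1}$, between $g$ and its affine interpolant through $z_{i2}$ and $z_{i3}$. The density of $z_i$ is bounded below on $[-L,L]^T$. Integrating first over $z_{i1}$, we obtain
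$$
\gamma'E[S]\gamma\ge c_Lm\min_{a,b}\int_{-L}^L\{g(x)-a-bx\}^2dx .
$$
Let $a,b$ attain the minimum. On an interval, the maximum square of an affine function is at most four times its mean square. So (\ref{cells}) and (\ref{quad}) give
$$
\sum_{I_L}\{g(z_{it})-a-bz_{it}\}^2\le C_L\Gamma(q+e,q)+o_p(1).
$$
Finally, $b^2\le C_L\int g^2=O(m^{-1})$, so $\sum_{I_L}b^2\xi_{it}^2=o_p(1)$. Together with (\ref{step}), this proves (ii) with $\ell=a\one+bq$.
\hfill$\Box$

\medskip\noindent
{\bf A.5 \ Proof of Theorem \ref{thm:1}}\ \ \
Fix $\alpha>0$. By Lemmas \ref{lem:1} and \ref{lem:3}, there is a constant $K\ge1$ such that, with probability at least $1-\alpha-o(1)$,
\begin{equation}\label{smooth}
d(G_{q+e},H_q)\le K(1+\|e\|_*)\quad\text{whenever all}\quad|e_{it}|\le\tfrac12(1+|z_{it}|)^{1/4}.
\end{equation}
We work on this event and discard further events of probability $o(1)$. In particular, $d(G_q,H_q)\le K$.

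By Lemma \ref{lem:1} and (\ref{qsize}), $H_q$ has variance bounded below and fourth moment bounded above. Hence $\ell=a\one+bq$ satisfies $\|\ell\|^2\ge cN(a^2+b^2)$. Since $|q_{it}|>L-1$ outside $I_L$, it also satisfies $\|\ell1_{I_L^c}\|\le C\|\ell\|/L$ for $L\ge2$. Put $\kappa=1/(16K)$. Fix $L$ so large that $2L^{-1/8}\le\kappa$ and $\|\ell1_{I_L^c}\|\le\|\ell\|/50$ for all $\ell\in\Ac$. Take $C_L\ge1$ as in Lemma \ref{lem:4}(ii), and set
$$
\vartheta=\max\{7/8,\ (1-\kappa^2/C_L)^{1/2}\}<1 .
$$

{\it Local decrease.} Let $\Pi$ be the orthogonal projection onto $\Ac$, and fix $r>0$. We claim that, for large $m$,
\begin{equation}\label{local}
d(G_{q+e},H_q)\le\vartheta r+2K\quad\text{for all $e\in\Ec_r$ with $\|\Pi e\|\le r/\sqrt2$}.
\end{equation}
Let $\ell=a\one+bq$ be the least squares fit to $e$ on $I_L$. Then
$$
(1-50^{-2})\|\ell\|^2\le\|\ell1_{I_L}\|^2=\langle e,\ell\rangle-\langle e,\ell1_{I_L^c}\rangle\le(2^{-1/2}+50^{-1})r\|\ell\|,
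$$
so $\|\ell\|\le3r/4$. There are two cases.

Suppose first that $\|(e-\ell)1_{I_L}\|>\kappa r$. Lemma \ref{lem:4}(ii) gives $2\Gamma(q+e,q)\ge\kappa^2r^2/C_L$. By (\ref{nonexp}), $d(G_{q+e},G_q)\le\vartheta r$, and (\ref{local}) follows.

Suppose next that $\|(e-\ell)1_{I_L}\|\le\kappa r$. Then $\|e-\ell\|_*\le\kappa r+2rL^{-1/8}\le2\kappa r$. Write
$$
q+e=a\one+(1+b)(q+e^\circ),\qquad e^\circ=(e-\ell)/(1+b).
$$
We have $|a|+|b|=O(m^{-1/2})$, and so $\max|\ell_{it}|=o(1)$ by (\ref{qsize}). Also $|e_{it}|\le r$ everywhere, and Lemma \ref{lem:4}(i) applies on arbitrarily large fixed intervals. Hence $\max|e_{it}|(1+|z_{it}|)^{-1/4}=o_p(1)$ uniformly on $\Ec_r$, and (\ref{smooth}) applies to $e^\circ$. By affine equivariance,
\begin{align*}
d(G_{q+e},H_q)&\le(1+b)\,d(G_{q+e^\circ},H_q)+d(H_{q+\ell},H_q)\\
&\le K(1+b+2\kappa r)+3r/4\le2K+7r/8 .
\end{align*}
This proves (\ref{local}).

{\it Global decrease.} Let $q_c$ be the centered version of $q$, and choose a constant $B$ with $\sqrt2\|q_c\|\le B\sqrt m$. Since $\vartheta$ does not depend on $r$, we may take $r=(2K+B)/(1-\vartheta)$. Put $e=\ut^{(k)}-q$ and $\Delta_k=\|e\|$. The arrays $\ut^{(k)}$ and $q$ are similarly ordered and have equal means and variances. Therefore $\Delta_k\le\sqrt2\|q_c\|$, $\langle e,\one\rangle=0$ and $\langle e,q_c\rangle=-\Delta_k^2/2$. It follows that $\|\Pi e\|\le\Delta_k/\sqrt2$.

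If $\Delta_k\ge r$, then $e_r=re/\Delta_k$ belongs to $\Ec_r$ because $\Cc$ is convex. Lemma \ref{lem:2} and (\ref{local}) give
$$
\Delta_{k+1}\le d(G_{q+e},G_{q+e_r})+d(G_{q+e_r},H_q)\le(\Delta_k-r)+\vartheta r+2K=\Delta_k-B .
$$
If $\Delta_k<r$, Lemma \ref{lem:2} gives $\Delta_{k+1}\le r+K$. By induction, $\Delta_k\le\max(B\sqrt m-kB,\ r+K)$. So $\Delta_k\le r+K$ for all $k\ge\sqrt m$. The events used do not depend on $u^{(0)}$ or $k$, and $\alpha$ was arbitrary.
\hfill$\Box$

\medskip\noindent
{\bf A.6 \ Proof of Theorem \ref{thm:2}}\ \ \
Part (ii) follows from $\|\ut-z\|\le\|\ut-q\|+\|\xi\|$, Theorem \ref{thm:1} and Lemma \ref{lem:1}. The same results give $\sum_{I_{L+1}}(\ut_{it}-z_{it})^2=O_p(1)$.

For (i), use the cells of (\ref{cells}) on $[-L-1,L+1]$, and let $a=O(m^{-3/4})$ be their width. The function $\psi=\widetilde h\circ h^{-1}$ is nondecreasing. For $x\in[-L,L]$, it follows that $\psi(x)-x\le\ut_{it}-z_{it}+2a$ for every $z_{it}$ in the cell to the right of that of $x$. The cell to the left gives the corresponding lower bound. Averaging over these points and integrating yields
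$$
\int_{-L}^L\{\psi(x)-x\}^2dx\le\frac{C_L}m\sum_{I_{L+1}}(\ut_{it}-z_{it})^2+C_La^2=O_p(m^{-1}).
$$
\hfill$\Box$

\medskip\noindent
{\bf A.7 \ Proof of Theorem \ref{thm:3}}\ \ \
Let $Z$ be the sorted vector of the $z_{it}$, which are now independent $\Nc(0,\sbar^2)$ variables. By (\ref{lin}), the limit law of $\sqrt j\Lambda_j$ and Fatou's lemma, uniformly in $j\in J$,
$$
{\rm Var}(z_{[j]})\ge\frac{1-o(1)}{j\lambda^2(q_{[j]})}=\frac{\sbar^2-o(1)}{2j\log(N/j)} .
$$
Summing over both tails gives ${\rm tr\,Cov}(Z)\ge\{\sbar^2-o(1)\}\log\log m$.

For a unit vector $\theta\perp\one$, let $X_\theta(Z)$ be the distance from $Z$ to ${\rm span}(\one,\theta)$. Sorting is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives ${\rm Cov}(Z)\le\sbar^2I$ and ${\rm Var}(X_\theta)\le\sbar^2$. In particular, $E[X_\theta^2]\ge{\rm tr\,Cov}(Z)-2\sbar^2$. By Chebyshev's inequality, for every $\ep>0$,
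\begin{equation}\label{fixed}
\inf_\theta P\{X_\theta^2(Z)\ge(\sbar^2-\ep)\log\log m\}\to1 .
\end{equation}

We reduce a general estimator to this case by Ramsey's theorem. This device for reducing to order-invariant rules is used by Moran, Snir and Manber (1985); see Yu and Chow (1991) for a related minimax result. Fix $m$ and $\widehat u$. Arrange the entries of $\widehat u$ in the rank order of the data, center them and normalize them to a unit vector $\theta$. If $\widehat u$ is constant, use a fixed unit vector orthogonal to $\one$. Then $\Lc(\widehat u)\ge X_\theta^2(Z)$.

For a set $S$ of $N$ positive integers, form a data set by adding independent uniform $(0,1)$ variables to its elements and placing them in random order. Let $Q_S$ be the resulting law of $\theta$. The probability measures on the unit sphere are compact in the Wasserstein distance of order one. Cover them by finitely many balls of radius $1/m$, and color $S$ by a ball containing $Q_S$. By Ramsey's theorem, there are integers $k_1<k_2<\cdots$ and a law $Q$ such that $Q_S$ is within $1/m$ of $Q$ for every $N$-subset $S$ of these integers.

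For an integer $n$, write $n\Phi(z_{it}/\sbar)=j_{it}-1+V_{it}$ with $j_{it}\in\{1,\ldots,n\}$ and $V_{it}\in[0,1)$. All $j_{it}$ and $V_{it}$ are independent and uniform. Let the data be $y_{it}=k_{j_{it}}+V_{it}$, which is a strictly increasing function of $z_{it}$. Let $Z^\circ$ be the sorted normal sample obtained from the same $j_{it}$ and fresh uniform variables. Choose $n$ so large that, with probability at least $1-1/m$, the $j_{it}$ are distinct and $\|Z-Z^\circ\|\le1$.

Given the unordered collection of the $j_{it}$, when they are distinct, the law of $\theta$ is one of the above $Q_S$. We can therefore construct $\theta^\circ\sim Q$, independent of that collection and of the fresh variables, with $E\|\theta-\theta^\circ\|\le3/m$. Then $\theta^\circ$ is independent of $Z^\circ$, and
$$
X_\theta(Z)\ge X_{\theta^\circ}(Z^\circ)-\|Z-Z^\circ\|-2\|Z\|\,\|\theta-\theta^\circ\|=X_{\theta^\circ}(Z^\circ)-O_p(1).
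$$
Now apply (\ref{fixed}), with $\ep/2$, to $X_{\theta^\circ}(Z^\circ)$. Finally, modify the map $z_{it}\mapsto y_{it}$ near its jumps and in the far tails to make it an increasing bijection onto $(0,\infty)$. This can be done while changing the data with probability at most $1/m$. Its inverse is the required $h$. All bounds are uniform in $\widehat u$.
\hfill$\Box$

\medskip\noindent
{\bf A.8 \ Proof of Theorem \ref{thm:4}}\ \ \
Take $A_i=0$. Let $\phi_\theta$ be the normal density with natural parameter $\theta=(\mu/D,-1/(2D))$. Choose a disc $\|\theta-\theta_0\|\le r_0$ in the interior of the range allowed by (A.2). Let $g$ be the density proportional to $\exp\{-1/(r_0^2-\|\theta-\theta_0\|^2)\}$ on this disc. For any $a\in(0,1)$, each derivative of $g$ is bounded in absolute value by a constant times $g^{1-a}$.

Fix an integer $K>2/\ep$, and put $b=m^{-1/K}$. Constants in this proof may depend on $K$. Under the first hypothesis, $h(y)=\log y+b(\log y)^3$, and the $\theta_i$ are drawn independently from $g$. The pair $w=(\log y_{i1},\log y_{i2})$ has density
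$$
p_b(w)=\int\prod_{t=1}^2\{\phi_\theta(w_t+bw_t^3)(1+3bw_t^2)\}\,g(\theta)d\theta .
$$
Since $|w_t+bw_t^3|\ge|w_t|$, each derivative in $b\in[0,1]$ is bounded by a polynomial in $w$ times $e^{-c\|w\|^2}$. Taylor's formula gives, with remainder in $L^1$,
$$
p_b(w)=\sum_{k=0}^Kb^k\int P_k(w,\theta)\phi_\theta(w_1)\phi_\theta(w_2)g(\theta)d\theta+O(b^{K+1}).
$$
Here $P_0=1$, and $P_k$ is a symmetric polynomial in $w$ with coefficients smooth in $\theta$.

A symmetric polynomial in {\it two} variables is a polynomial in $S=(w_1+w_2,w_1^2+w_2^2)$. Also, $\phi_\theta(w_1)\phi_\theta(w_2)$ is $e^{\langle\theta,S\rangle}$ times a smooth positive function of $\theta$. Multiplying $e^{\langle\theta,S\rangle}$ by a coordinate of $S$ differentiates it in $\theta$. Integration by parts therefore turns the $k$-th integral into $\int\phi_\theta(w_1)\phi_\theta(w_2)g_k(\theta)d\theta$, where $g_k$ is a finite combination of $g$ and its derivatives with smooth coefficients. In particular, $|g_k|\le Cg^{K/(K+1)}$.

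The function $g+\sum_{k=1}^Kb^kg_k$ can be negative only where $g\le Cb^{K+1}$, and its negative part is $O(b^{K+1})$. Its positive part has integral $1+O(b^{K+1})$. Normalize this positive part to a density $g^*$. Under the second hypothesis, $h(y)=\log y$, and the $\theta_i$ are drawn independently from $g^*$. Both hypotheses are mixtures over $\Theta_m$, and the total variation distance between the laws of the whole data is $O(mb^{K+1})\to0$.

By the law of large numbers, with probability tending to one, the centered arrays $\log y$ and $\log y+b(\log y)^3$ have norms of order $\sqrt m$ and span lines at an angle of at least $cb$. The centered $\widehat u$ cannot make an angle below $cb/2$ with both lines. So one of the two losses is at least $c'b^2m$, which exceeds $m^{1-\ep}$ for large $m$. The two error probabilities therefore sum to at least $1-o(1)$.
\hfill$\Box$

\medskip\noindent
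{\bf A.9 \ Proof of Theorem \ref{thm:5}}\ \ \
Put $\Delta=\|\ut-z\|$, so that $\Delta^2=O_p(\log\log m)$. The vectors $(\bar w_i)$, $(\zeta_i(w))$ and $(\varsigma_i(w))$ are $1$-Lipschitz functions of $w$. Hence
$$
|\Ah(\ut)-\Ah(z)|\le Cm^{-1}\Delta(\|z\|+\Delta)=O_p(m^{-1/2})\Delta .
$$
The law of large numbers gives $\Ah(z)=A+o_p(1)$, so both estimates exceed $\underline A/2$ with probability tending to one.

The partial derivatives of $\varsigma^2\zeta/(A+\varsigma^2)$ in $\zeta$, $\varsigma$ and $A$ have absolute values
$$
\frac{\varsigma^2}{A+\varsigma^2},\qquad\frac{2A\varsigma|\zeta|}{(A+\varsigma^2)^2},\qquad\frac{\varsigma^2|\zeta|}{(A+\varsigma^2)^2}.
$$
Where the limit on translation is inactive, $\varsigma|\zeta|\le A+\varsigma^2$, and these are at most $1$, $2$ and $1/(2\sqrt A)$. Elsewhere the translation is $\pm\varsigma$. The limited translation is thus Lipschitz on $A\ge\underline A/2$, and the first sum of squares is $O_p(1)\Delta^2$.

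Without the limit, the derivatives are bounded by a constant times $1+|\zeta|$. Each $\zeta_i(z)$ is centered normal with variance at most $\sbar^2$, and $|\zeta_i(\ut)-\zeta_i(z)|\le\Delta$. All residuals are therefore $O_p(\sqrt{\log m})$ simultaneously, and the second sum of squares is $O_p(\log m)\Delta^2$.
\hfill$\Box$

\end{document}
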